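# Time–Sample Tradeoffs for Low-Rank Matrix Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In trace regression, the mean response to a feature matrix $X$ is $\langle X,\Theta^*\rangle$, where $\Theta^*$ is an unknown $d\times d$ matrix of rank $r$. About $dr$ samples suffice for prediction under any design, but the known efficient estimators reach this rate only on well-conditioned designs. In the worst case their guarantees are no better than the $d^2$ samples of ordinary least squares. In this paper, we study the tradeoff between these two extremes. We first show that a sum-of-squares estimator running in time $(nd)^{O(t)}$ has prediction error $O(\sigma^2d^2r^2/(tn))$ for every $t\le dr$ and every design. No condition number or norm of $\Theta^*$ enters the bound. We then extend the guarantee to new inputs, so that any $n\gtrsim dr$ samples give constant accuracy in time $\exp(\tilde O(1+d^2r^2/n))$. Finally, we prove matching lower bounds for low-degree tests and statistical query algorithms, already for Gaussian designs. The low-degree bounds also identify $\min\{\kappa dr,d^2\}$, up to logarithmic factors, as the polynomial-time threshold at condition number $\kappa$.

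## 1 Introduction

Low-rank matrices are a standard way to reduce the number of parameters in a prediction problem. They describe interactions between users and items, and they appear in multi-task learning, phase retrieval and networks with quadratic activations. The features in these applications are usually observed rather than chosen, and they may be strongly correlated. It is therefore important to know whether low rank still helps when nothing is assumed about the features.

We consider the trace regression model
$$y_i=\langle X_i,\Theta^*\rangle+\xi_i,\qquad i=1,\dots,n,$$
where $X_i,\Theta^*\in\mathbb R^{d_1\times d_2}$ and $\operatorname{rank}(\Theta^*)\le r$. The goal is to predict the response, and the predictor need not have low rank. Throughout, $d=\sqrt{d_1d_2}\ge2$.

Three kinds of guarantee are known. Ordinary least squares is efficient for every design, but it ignores the rank and uses about $d^2$ samples. Nuclear-norm regularization [5, 20, 22] needs $O(\kappa r(d_1+d_2))$ samples for a Gaussian design of condition number $\kappa$ [23, Chapter 10], so its advantage disappears when $\kappa$ is large. Law, Ritov, Zhang and Zhu [18] showed that $\kappa$ is statistically unnecessary: rank-constrained least squares has nearly optimal prediction error for every design. That estimator is nonconvex, and the known general methods for computing it take exponential time. This leaves open how much computation is needed to benefit from low rank on an arbitrary design.

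Our answer is expressed through the quantity
$$R_t=\min\Big\{d^2,\ \frac{d^2r^2}{t}\Big\}.$$
Our contributions are as follows.

**1)** We give an estimator with running time $(nd)^{O(t)}$ and in-sample error $O(\sigma^2R_t/n)$ for every design. At constant rank, it reduces the sample size to $d^{2-\epsilon}$ in time $\exp(\tilde O(d^\epsilon))$ for square matrices. To our knowledge, no subexponential algorithm was known to achieve a polynomial saving without assumptions on the design.

**2)** We obtain the same rate on new inputs, for every feature distribution and bounded responses.

**3)** We show that the dependence on $d$, $r$ and $t$ is matched by low-degree and statistical query lower bounds for Gaussian designs.

**4)** We give a low-degree lower bound that matches the linear dependence of nuclear-norm regularization on $\kappa$.

The lower bounds are unconditional statements about restricted models of computation. We do not prove hardness for all algorithms.

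**Notations:** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. We write $\langle\cdot,\cdot\rangle$ for the entrywise bilinear pairing, also for complex arguments. For a random variable $w$, we set $\|w\|_q=(\mathbb E|w|^q)^{1/q}$. Matrices are identified with vectors when we refer to their covariance. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 Related Work

Fast rates for efficient trace regression rely on restricted isometry or restricted strong convexity [5, 10, 20, 22]. Slow rates avoid these conditions but scale with the nuclear norm of $\Theta^*$, which can be arbitrarily large at a fixed signal-to-noise ratio. Rank-dependent guarantees without conditioning assumptions appear in [18] for regression and in [19] for online prediction and bandits. Neither work gives an efficient algorithm that attains them.

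Our estimator belongs to the Lasserre hierarchy [17], which Barak and Moitra [2] used for prediction with low-rank tensors. Smooth tradeoffs between degree and data are known for random instances [21], whereas our design is worst-case. The dimension count in our proof is related to linearization for polynomial systems [6]. The span of tensor powers of a variety was used by Johnston, Lovitz and Vijayaraghavan [13] to study generic linear sections. Moment bounds through the symmetric subspace are surveyed by Harrow [11]. We combine these ideas to control the noise in regression without using the geometry of the design.

For sparse regression, Zhang, Wainwright and Jordan [24] proved conditional hardness for estimators with sparse output. Kelner, Koehler, Meka and Rohatgi [15] and Buhai, Ding and Tiegel [4] treated unrestricted output through negatively spiked covariance matrices, which also appear in the reductions of [3]. Our hard instance adapts their idea to low-rank matrices. Its analysis follows the low-degree calculation of [1] and the statistical query method of [7].

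## 3 Preliminaries

Let $\mathcal X(\Theta)=(\langle X_i,\Theta\rangle)_{i\le n}$, and let
$$\mathcal C_r=\{\mathcal X(\Theta):\operatorname{rank}(\Theta)\le r\}\subseteq\mathbb R^n .$$
Note that $\mathcal C_r-\mathcal C_r\subseteq\mathcal C_{2r}$. For fixed designs we need only the following assumption, which allows misspecification.

**Assumption 3.1.** We observe $y=f+\xi$, where $f\in\mathbb R^n$ is deterministic. The $\xi_i$ are independent and satisfy $\mathbb Ee^{\lambda\xi_i}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

A real polynomial is *SoS* if it is a sum of squares of real polynomials. Our complexity measure is the following classical quantity.

**Definition 3.2** (Hilbert function). For $S\subseteq\mathbb R^n$, let $W_t(S)=\operatorname{span}\{v^{\otimes t}:v\in S\}$ and $h_t(S)=\dim W_t(S)$.

We compare upper and lower bounds on a common class of problems.

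**Definition 3.3** (Gaussian problems). The class $\mathcal G(r,\kappa)$ consists of the laws of $(X,y)$ such that:

- $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has condition number at most $\kappa$. The value $\kappa=\infty$ allows every covariance.
- $y=\langle X,\Theta^*\rangle+\xi$, where $\operatorname{rank}(\Theta^*)\le r$, the noise $\xi$ is independent centered Gaussian, and $\mathbb Ey^2\le1$.

An algorithm *learns* this class if, for every law in it, it outputs with probability at least $2/3$ a function $\hat f$ satisfying $\mathbb E_X(\hat f(X)-\langle X,\Theta^*\rangle)^2\le0.01$. Its running time includes the time to evaluate $\hat f$.

**Definition 3.4** (Low-degree advantage). For distributions $P$ and $Q$, let
$$\operatorname{Adv}_D(P,Q)=\sup_{1\le\deg g\le D}\frac{\mathbb E_Pg-\mathbb E_Qg}{\sqrt{\operatorname{Var}_Q g}}.$$
A test *separates* $P$ from $Q$ if its acceptance probability under $P$ exceeds that under $Q$ by at least $1/2$.

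For a separating test, the ratio above is at least one. A small value of $\operatorname{Adv}_D$ is standard evidence against tests running in time $\exp(D/\operatorname{polylog}d)$ [16]. This correspondence is a heuristic with known exceptions [12].

**Definition 3.5** (Statistical queries [14]). An algorithm with tolerance $\tau\in(0,1]$ adaptively submits functions $\phi(X,y)\in[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $\mathbb E\phi$.

## 4 Main Results

We first treat fixed designs, then new inputs, and then lower bounds. The proofs are in the appendix. In the upper bounds, $t$ is an integer with $1\le t\le r\min\{d_1,d_2\}$.

### 4.1 In-Sample Prediction

We relax least squares over $\mathcal C_r$. The variables are the fitted values $x\in\mathbb R^n$, which stay bounded even when $\Theta^*$ is very large.

> **Algorithm 1: Relaxed rank-constrained least squares**
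>
> **Input:** $X_1,\dots,X_n$, $y$, $r$, $t$.
>
> 1. Find the smallest $s\ge0$ for which some linear functional $\tilde{\mathbb E}$ on the polynomials in $x$ of degree at most $4t$ satisfies:
>    - (P1) $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le2t$;
>    - (P2) $\tilde{\mathbb E}q=0$ whenever $q$ vanishes on $\mathcal C_r$;
>    - (P3) $\tilde{\mathbb E}[q^2(s-\|x-y\|^2)]\ge0$ whenever $\deg q\le2t-1$.
> 2. Return $\hat x=\tilde{\mathbb E}x$ for such a functional.

Evaluation at any $x_0\in\mathcal C_r$ is feasible with $s=\|x_0-y\|^2$. Conditions (P1) and (P3) give $0\le\tilde{\mathbb E}\|x-y\|^{2j}\le s^j$ for $j\le2t$. They therefore bound all moments, and the minimum is attained. For fixed $s$, the conditions form a semidefinite program of size $(nd)^{O(t)}$. We state results for its exact solution and treat finite precision in Appendix A.3.

**Theorem 4.1** (Arbitrary fixed designs). *Under Assumption 3.1, for every design and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
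$$\frac1n\|\hat x-f\|^2\le18\inf_{\operatorname{rank}(\Theta)\le r}\frac1n\|\mathcal X(\Theta)-f\|^2+C\delta^{-1/t}\,\frac{\sigma^2R_t}{n}.$$
*The same bound holds in expectation without the factor $\delta^{-1/t}$.*

The proof rests on a degree-$2t$ certificate that $\langle\xi,v\rangle^{2t}\le\Lambda^t\|v\|^{2t}$ on a set $S$. We construct such a certificate with
$$\mathbb E\Lambda\lesssim\sigma^2\big(t!\,h_t(S)\big)^{1/t}.$$
A linear map cannot increase $h_t$, however ill-conditioned it is. This is why the design does not appear in the bound.

**Remark.** At $t=r\min\{d_1,d_2\}$, the error term is $O(\sigma^2r(d_1+d_2)/n)$, with no logarithmic factor. The proof also applies to evaluation at a nearest point to $y$ in the closure of $\mathcal C_r$. It thus gives this rate for the estimator studied in [18].

**Remark.** The argument extends to any model whose fitted values are polynomials of degree at most $\ell$ in $p$ parameters. Their difference set has $h_t\le\binom{2p+\ell t}{\ell t}$. For $\ell t\le p$, Theorem 4.1 then holds with $R_t$ replaced by $t(3ep/(\ell t))^\ell$, using a program of size $(np)^{O(\ell t)}$. This covers low-rank tensor regression and networks with polynomial activations.

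### 4.2 Prediction on New Inputs

Passing from in-sample error to population error usually requires a restricted eigenvalue condition. We avoid this by including the query point in the design, as in leave-one-out methods for linear regression [8]. Hiding half of the labels at random makes the missing label part of the noise.

> **Algorithm 2: Prediction with random masks**
>
> **Input:** $(X_i,y_i)_{i\le n}$, $r$, $t$.
>
> 1. Draw independent $b_1,\dots,b_n\sim\operatorname{Bernoulli}(1/2)$ and a uniform permutation of $\{1,\dots,n+1\}$.
> 2. Given a query $X$, form the pairs $(X_i,2b_iy_i)_{i\le n}$ and $(X,0)$, and reorder them by the permutation.
> 3. Run Algorithm 1 on these pairs. Let $\hat f(X)$ be the fitted value of the query pair.

**Theorem 4.2** (Arbitrary distributions). *Let the samples be i.i.d. from any law with $|y|\le B$, and let $f(X)=\mathbb E[y\mid X]$. For an independent $X$, Algorithm 2 satisfies*
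$$\mathbb E(\hat f(X)-f(X))^2\le36\inf_{\operatorname{rank}(\Theta)\le r}\mathbb E(\langle X,\Theta\rangle-f(X))^2+\frac{CB^2R_t}{n+1}.$$

**Corollary 4.3** (Gaussian designs). *Let $\epsilon\in(0,1)$ and $n\ge CR_t\epsilon^{-1}\log(2/\epsilon)$. On $\mathcal G(r,\infty)$, Algorithm 2 with suitably clipped labels satisfies $\mathbb E(\hat f(X)-\langle X,\Theta^*\rangle)^2\le\epsilon$. In particular, $\mathcal G(r,\infty)$ can be learned from $O(R_t)$ samples in time $d^{O(t)}$.*

### 4.3 Lower Bounds

The hard instance places the signal in a direction where the features have small variance. Let $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ be independent uniformly random matrices with orthonormal columns. Put $\theta=UV^\top/\sqrt r$, so that $\|\theta\|=1$. For $\kappa\ge1$ and $\rho\in(0,1/2]$, let $P_\theta$ be the law
$$X\sim N\big(0,\,I-\beta\operatorname{vec}(\theta)\operatorname{vec}(\theta)^\top\big),\qquad y=\sqrt{\kappa\rho}\,\langle X,\theta\rangle+N(0,1-\rho),\tag{1}$$
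where $\beta=1-1/\kappa$. This law belongs to $\mathcal G(r,\kappa)$, and its signal variance is $\rho$.

Let $P^n_{r,\kappa,\rho}$ be the law of $n$ samples that share one random $\theta$. Under the null law $Q$, the response and all entries of $X$ are independent standard Gaussians.

**Proposition 4.4** (Learning implies testing). *Suppose an algorithm learns $\mathcal G(r,\kappa)$ from $n$ samples. With polynomial overhead, it yields the following tests.*

*(i) A test separating $P^{n'}_{r,\kappa,1/2}$ from $Q^{n'}$, where $n'=n+O(1)$.*

*(ii) A test separating $P^{n'}_{1,\kappa,1/(r+1)}$ from $Q^{n'}$ in dimensions $(d_1-r+1)\times(d_2-r+1)$, where $n'=n+O(r^2)$.*

**Theorem 4.5** (Low-degree lower bound). *Let*
$$\omega=(n+D)\Big(\frac1{d^2}+\frac D{d^2r^2}+\frac{\rho}{\kappa d}\Big).$$
*If $\omega\le1/3200$, then $\operatorname{Adv}_D(P^n_{r,\kappa,\rho},Q^n)^2\le3200\,\omega$.*

The next bound applies directly to learning.

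**Theorem 4.6** (Statistical query lower bound). *Let $s\ge1$. If an algorithm learns $\mathcal G(r,d)$ with at most $e^s$ queries of tolerance $\tau$, then $s/\tau^2\ge cR_s$.*

Here $s/\tau^2$ is the sample size that Hoeffding's inequality and a union bound require for $e^s$ fixed queries.

### 4.4 Overall Tradeoff

First let the covariance be unrestricted, and suppose $Cr(d_1+d_2)\le n\le cd^2$. Corollary 4.3 with $t\asymp d^2r^2/n$ gives a learner with running time
$$\exp\Big(O\Big(\frac{d^2r^2}{n}\log d\Big)\Big).$$
Conversely, take $\kappa=d$ and $D\le cd^2r^2/n$. Then $D\le n$, and the testing problem in Proposition 4.4(i) has $\omega=O(c)$. Every learner solves this problem, but polynomials need degree $\Omega(d^2r^2/n)$ to reach the same advantage. The two exponents agree up to the factor $\log d$.

Now fix $\kappa$ and take $d_1=d_2=d$, $D\le cd$ and $r\le cd/\sqrt D$. The problem in Proposition 4.4(ii) has $\omega=O(c)$ whenever
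$$n\le c\min\{\kappa dr,\ d^2/D\}.$$
For polylogarithmic $D$, this matches the better of nuclear-norm regularization and ordinary least squares up to logarithmic factors.

## 5 Conclusion

We showed that low rank can be exploited on every design, at a running time that decreases smoothly as the sample size grows. The exponent $d^2r^2/n$ is matched in two standard restricted models.

Several questions remain. It would be useful to derive the lower bound from a worst-case assumption, and to decide whether it persists when the covariance is known. Our guarantee on new inputs also scales with the range of the response, and it requires a semidefinite program for each query. A linear predictor whose error scales only with the noise variance would be preferable.

# Appendix

## A Proof of Theorem 4.1

### A.1 Useful Lemmas

Every nonnegative homogeneous polynomial in two variables is SoS. By convexity of $u\mapsto u^{2t}$, this applies to
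$$T(a,b)=b^{2t}-a^{2t}-2t\,a^{2t-1}(b-a)\qquad\text{and}\qquad 2^{2t-1}(a^{2t}+b^{2t})-(a+b)^{2t}.\tag{2}$$
Substituting polynomials of degree at most two for $a$ and $b$ gives SoS polynomials of degree at most $4t$.

**Lemma A.1** (Dimension bound). *For every design and $1\le t\le r\min\{d_1,d_2\}$, we have $(t!\,h_t(\mathcal C_{2r}))^{1/t}\le25R_t$.*

*Proof.* Every $v\in\mathcal C_{2r}$ equals $\mathcal X(UV^\top)$ for some $U\in\mathbb R^{d_1\times2r}$ and $V\in\mathbb R^{d_2\times2r}$. The tensor $v^{\otimes t}$ is a polynomial that is homogeneous of degree $t$ in each of $U$ and $V$. It therefore lies in the span of its coefficient tensors, one for each monomial. Thus
$$h_t(\mathcal C_{2r})\le\binom{2rd_1+t-1}{t}\binom{2rd_2+t-1}{t}\le\frac{(3rd_1)^t(3rd_2)^t}{(t!)^2}.$$
Since $t!\ge(t/e)^t$, we get $(t!\,h_t)^{1/t}\le9e\,d^2r^2/t$.

Counting monomials in the entries of $\Theta$ instead gives $h_t\le\binom{d^2+t-1}{t}$. Hence we also have $(t!\,h_t)^{1/t}\le d^2+t\le2d^2$. ∎

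**Lemma A.2** (Noise certificate). *Let $S\subseteq\mathbb R^n$, and let $\xi$ satisfy Assumption 3.1. There are a number $\Lambda\ge0$ and forms $p_\xi,q_\xi$ of degree $2t$, all depending on $\xi$, such that*
$$\Lambda^t\|v\|^{2t}-\langle\xi,v\rangle^{2t}=p_\xi(v)+q_\xi(v).\tag{3}$$
*Here $p_\xi$ is SoS, $q_\xi$ vanishes on $S$, and $\mathbb E\Lambda^t\le(20\sigma^2)^t\,t!\,h_t(S)$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Let $\varphi_1,\dots,\varphi_n$ be independent and uniform on $(-\pi/2,\pi/2)$. Define $\zeta\in\mathbb C^n$ by
$$\zeta_j=\frac\pi2(\xi_j-\xi_j')e^{\mathrm i\varphi_j}.$$
Since $\mathbb E\cos\varphi_j=2/\pi$, we have $\mathbb E[\operatorname{Re}\zeta\mid\xi]=\xi$. The $\zeta_j$ are independent. Each is invariant in law under rotations of $\mathbb C$, because $\xi_j-\xi_j'$ is symmetric. Integrating the tail bound $\mathbb P(|\xi_j-\xi_j'|>u)\le2e^{-u^2/(4\sigma^2)}$ gives
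$$\mathbb E|\zeta_j|^{2k}\le2\,k!\,(\pi^2\sigma^2)^k\le k!\,(20\sigma^2)^k\qquad(k\ge1).\tag{4}$$

Let $\Pi$ be the orthogonal projection onto $W_t(S)$, extended complex-linearly, and put $Z=\Pi\zeta^{\otimes t}$. Consider the following four real forms in $v\in\mathbb R^n$:
$$\begin{aligned}
F_1&=\|Z\|^2\|v\|^{2t}-|\langle Z,v^{\otimes t}\rangle|^2, &
F_2&=|\langle Z,v^{\otimes t}\rangle|^2-|\langle\zeta,v\rangle|^{2t},\\
F_3&=|\langle\zeta,v\rangle|^{2t}-\langle\operatorname{Re}\zeta,v\rangle^{2t}, &
F_4&=T\big(\langle\xi,v\rangle,\langle\operatorname{Re}\zeta,v\rangle\big).
\end{aligned}$$
They have these properties:

- $F_1$ is a positive semidefinite quadratic form in $v^{\otimes t}$, so it is SoS.
- $F_2$ vanishes on $S$, because $\Pi v^{\otimes t}=v^{\otimes t}$ there.
- $F_3$ is SoS, by the binomial expansion of $(\langle\operatorname{Re}\zeta,v\rangle^2+\langle\operatorname{Im}\zeta,v\rangle^2)^t$.
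- $F_4$ is SoS by (2).

Their sum is
$$\|Z\|^2\|v\|^{2t}-\langle\xi,v\rangle^{2t}-2t\langle\xi,v\rangle^{2t-1}\langle\operatorname{Re}\zeta-\xi,v\rangle .$$
The last term has conditional mean zero given $\xi$. The SoS forms of a fixed degree are a closed convex cone. Taking conditional expectations therefore proves (3), with
$$\Lambda^t=\mathbb E[\|Z\|^2\mid\xi],\qquad p_\xi=\mathbb E[F_1+F_3+F_4\mid\xi],\qquad q_\xi=\mathbb E[F_2\mid\xi].$$

It remains to bound $\mathbb E\|Z\|^2$. Let $H$ be a real symmetric tensor of unit norm. Indexing its distinct entries by multi-indices $\alpha$ with $|\alpha|=t$, we have
$$\langle H,\zeta^{\otimes t}\rangle=\sum_\alpha\frac{t!}{\alpha!}H_\alpha\zeta^\alpha,\qquad\sum_\alpha\frac{t!}{\alpha!}H_\alpha^2=1.$$
Distinct monomials $\zeta^\alpha$ are orthogonal in $L^2$, by independence and rotation invariance. Hence (4) gives
$$\mathbb E|\langle H,\zeta^{\otimes t}\rangle|^2\le\sum_\alpha\Big(\frac{t!}{\alpha!}\Big)^2H_\alpha^2\,\alpha!\,(20\sigma^2)^t=(20\sigma^2)^t\,t!.$$
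Summing over an orthonormal basis of $W_t(S)$ completes the proof. ∎

### A.2 Proof of Theorem 4.1

Apply Lemma A.2 with $S=\mathcal C_{2r}$. By Lemma A.1,
$$\mathbb E\Lambda^t\le(500\sigma^2R_t)^t.\tag{5}$$
Let $(s,\tilde{\mathbb E})$ be the solution found by Algorithm 1. Fix $x_0\in\mathcal C_r$, put $A=\|x_0-f\|^2$, and define the polynomials
$$\Delta=x-x_0,\qquad a=\|\Delta\|^2,\qquad b=4A+4\langle\xi,\Delta\rangle.$$
Expanding the squares gives the identity
$$b-a=2\big(s-\|x-y\|^2\big)+2\big(\|x_0-y\|^2-s\big)+\|\Delta-2(f-x_0)\|^2.$$
The middle term is a nonnegative constant, by minimality of $s$. Also, $a^{2t-1}$ is a sum of squares of polynomials of degree $2t-1$. Conditions (P1) and (P3) thus imply $\tilde{\mathbb E}[a^{2t-1}(b-a)]\ge0$.

Write $M=\tilde{\mathbb E}a^{2t}$. Using the two forms in (2), we obtain
$$M\le\tilde{\mathbb E}b^{2t}\le\frac{8^{2t}}2\Big(A^{2t}+\tilde{\mathbb E}\langle\xi,\Delta\rangle^{2t}\Big).\tag{6}$$

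The polynomial $q_\xi(x-x_0)$ vanishes on $\mathcal C_r$, so (P2) applies to it. Substituting $v=\Delta$ in (3) gives
$$\tilde{\mathbb E}\langle\xi,\Delta\rangle^{2t}\le\Lambda^t\,\tilde{\mathbb E}a^t\le\Lambda^t\sqrt M,\tag{7}$$
where the second inequality follows from $\tilde{\mathbb E}(a^t-\tilde{\mathbb E}a^t)^2\ge0$. By (6) and (7), $M\le8^{2t}\max\{A^{2t},\Lambda^t\sqrt M\}$. Hence $M^{1/(2t)}\le\max\{8A,64\Lambda\}$.

Finally, applying (P1) to $\|x-\hat x\|^2$ and to $T(\tilde{\mathbb E}a,a)$ gives
$$\|\hat x-x_0\|^2\le\tilde{\mathbb E}a\le M^{1/(2t)}\le\max\{8A,64\Lambda\}.\tag{8}$$
Therefore $\|\hat x-f\|^2\le18A+128\Lambda$, simultaneously for all $x_0\in\mathcal C_r$. The two claims follow from (5) by Markov's and Jensen's inequalities. ∎

### A.3 Running Time and Finite Precision

The functional $\tilde{\mathbb E}$ is specified by its values on at most $(n+1)^{4t}$ monomials. A polynomial $q$ vanishes on $\mathcal C_r$ exactly when $q(\mathcal X(UV^\top))$ is the zero polynomial in $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$. Gaussian elimination on a matrix of size $(nd)^{O(t)}$ therefore produces the equations (P2).

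Suppose the input is rational with bit length $L$, and fix an integer $k\ge1$. We show that time $(nd)^{O(t)}\operatorname{poly}(L,k)$ suffices to obtain
$$\|\hat x-x_0\|^2\le C(A+\Lambda)+2^{-k}K^{C}\quad\text{for all }x_0\in\mathcal C_r,\tag{9}$$
where $K=2+n+t+\sigma+\|y\|+\|f\|+\|x_0\|$.

Put $\varepsilon=2^{-2tk}$, and let $\gamma$ denote expectation under $N(0,I_n)$. Keep the equality constraints exact. Replace the lower bound $0$ in (P1) and (P3) by $-\varepsilon\gamma(q^2)$. Add the constraints $|\tilde{\mathbb E}x^\alpha|\le(2+2\sum_i|y_i|)^{|\alpha|}$.

Let $s_0=\operatorname{dist}(y,\mathcal C_r)^2$. For $s\ge s_0$, evaluation at a nearest point of the closure of $\mathcal C_r$ satisfies the original constraints. The Gaussian moment matrix is integral and positive definite, so the logarithm of its inverse least eigenvalue is polynomial in its bit length. The relaxed feasible set thus contains a ball, within the affine space defined by the equalities, whose radius has logarithm at least $-(nd)^{O(t)}\operatorname{poly}(L,k)$. The ellipsoid method [9] finds a feasible point in the stated time. Bisection over $[0,\|y\|^2]$ then returns a feasible pair with $s\le s_0+\varepsilon$.

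Now repeat Appendix A.2. Each use of (P1) or (P3) with an SoS polynomial $p$ loses at most $\varepsilon\gamma(p)$. Every such polynomial has $\gamma(p)\le K^{O(t)}$. For the certificate of Lemma A.2, this follows from
$$p_\xi(v)\le2\,\mathbb E[\|\zeta\|^{2t}\mid\xi]\,\|v\|^{2t},$$
and for the others it follows from their explicit formulas. The slack in $s$ also costs at most $\varepsilon K^{O(t)}$.

Consequently, for some $e_0=\varepsilon K^{O(t)}$, the number $M'=M+e_0$ satisfies
$$(\tilde{\mathbb E}a)^{2t}\le M'\le8^{2t}\max\{A^{2t},\Lambda^t\sqrt{M'}\}+2e_0.$$
We also have $\|\hat x-x_0\|^2\le\tilde{\mathbb E}a+\varepsilon K^{O(1)}$. Solving for $M'$ and taking $2t$-th roots proves (9).

## B Proofs for Section 4.2

### B.1 Proof of Theorem 4.2

Consider an auxiliary experiment with $n+1$ labeled samples and $n+1$ independent masks. Run Algorithm 1 on the pairs $(X_i,2b_iy_i)$ in a uniformly random order, and let $\hat x_i$ be the fitted value of pair $i$.

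Conditional on the features, the masked labels are independent, have means $f(X_i)$, and lie in $[-2B,2B]$. By Hoeffding's lemma, Assumption 3.1 holds with $\sigma=2B$. Exchangeability and Theorem 4.1 give, for every $\Theta$ of rank at most $r$,
$$\begin{aligned}
\mathbb E(\hat x_{n+1}-f(X_{n+1}))^2&=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb E(\hat x_i-f(X_i))^2\\
&\le18\,\mathbb E(\langle X,\Theta\rangle-f(X))^2+\frac{CB^2R_t}{n+1}.
\end{aligned}$$
Algorithm 2 is this experiment conditioned on $b_{n+1}=0$. That event has probability $1/2$, so conditioning at most doubles the expected loss. ∎

### B.2 Proof of Corollary 4.3

For $G\sim N(0,v)$, integrating the bound $\mathbb P(|G|>u)\le e^{-u^2/(2v)}$ gives
$$\mathbb E(|G|-B)_+^2\le2v\,e^{-B^2/(2v)}.\tag{10}$$
Let $\bar y$ be $y$ clipped to $[-B,B]$, and let $\bar f(X)=\mathbb E[\bar y\mid X]$. By Jensen's inequality and (10),
$$\mathbb E(\bar f(X)-\langle X,\Theta^*\rangle)^2\le2e^{-B^2/2}.$$
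Theorem 4.2 applied to $(X,\bar y)$ now yields
$$\mathbb E(\hat f(X)-\langle X,\Theta^*\rangle)^2\le Ce^{-B^2/2}+CB^2R_t/n.$$
Choosing $B^2$ to be a large multiple of $\log(2/\epsilon)$ proves the first claim. The second follows from Markov's inequality with $\epsilon=0.001$. ∎

## C Proofs for Section 4.3

### C.1 Useful Lemmas

Let $\theta,\theta'$ be independent draws from the prior of Section 4.3. Put
$$w=\langle\theta,\theta'\rangle,\qquad\psi(q)=\frac{\sqrt q}d+\frac q{dr}.$$

**Lemma C.1** (Overlap). *For $q\ge1$, we have $\|w\|_q\le12\psi(q)$. Moreover, $\mathbb P(|w|>1/2)\le2e^{-dr/144}$.*

*Proof.* By invariance, $w$ has the law of $r^{-1}\sum_{a,b\le r}U_{ab}V_{ab}$.

Write a standard Gaussian $d_1\times r$ matrix as $G=US$, where $S=(G^\top G)^{1/2}$ is independent of $U$. By invariance again, $\mathbb ES=\mu_1I$ for a scalar $\mu_1$. We have $\mathbb E\operatorname{tr}S^2=d_1r$ and $\mathbb E\operatorname{tr}S^4=d_1r(d_1+r+1)\le3d_1^2r$. Hölder's inequality gives
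$$(r\mu_1)^2\ge\frac{(\mathbb E\operatorname{tr}S^2)^3}{\mathbb E\operatorname{tr}S^4}\ge\frac{d_1r^2}{3}.$$
Define $G'$ and $\mu_2$ from $V$ in the same way. Then $\mu_1\mu_2\ge d/3$, and $w$ is distributed as
$$\frac1{r\mu_1\mu_2}\,\mathbb E\Big[\sum_{a,b\le r}G_{ab}G'_{ab}\,\Big|\,U,V\Big].$$
By Jensen's inequality, for $|\lambda|\le dr/6$,
$$\mathbb Ee^{\lambda w}\le\Big(1-\frac{9\lambda^2}{d^2r^2}\Big)^{-r^2/2}\le e^{9\lambda^2/d^2}.$$

Take $\lambda=\min\{d\sqrt q/3,dr/6\}$ in the inequality $|w|^q\le(q/(e\lambda))^qe^{\lambda|w|}$. This gives $\mathbb E|w|^q\le2(q/\lambda)^q$, which proves the moment bound. The tail bound follows from Chernoff's inequality with $\lambda=dr/36$, using $r\le d$. ∎

**Lemma C.2** (Likelihood ratios). *Let $\nu=\rho/\kappa$ and $L_\theta=dP_\theta^n/dQ^n$. Let $L_{\theta,j}$ be the component of $L_\theta$ of Hermite degree $j$. For $z\in[0,1]$,*
$$\sum_{j\ge0}z^j\,\mathbb E_{Q^n}[L_{\theta,j}L_{\theta',j}]=\big((1-z^2\nu w)^2-z^2\beta^2w^2\big)^{-n/2}.$$

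*Proof.* Under $P_\theta$, the vector $(X,y)$ has covariance $I+A_\theta$, where
$$A_\theta=E_\theta JE_\theta^\top,\qquad J=\begin{pmatrix}-\beta&\sqrt\nu\\\sqrt\nu&0\end{pmatrix},$$
and $E_\theta$ has the orthonormal columns $(\operatorname{vec}\theta,0)$ and $(0,1)$. Both $I+J$ and $I-J$ are positive definite, so $L_\theta\in L^2(Q^n)$.

The Ornstein–Uhlenbeck operator multiplies the degree-$j$ component by $z^j$. It changes the covariance to $I+z^2A_\theta$. By Gaussian integration, the series therefore equals $\det(I-z^2A_\theta A_{\theta'})^{-n/2}$.

Since $E_\theta^\top E_{\theta'}=\operatorname{diag}(w,1)$, the determinant equals
$$\det\big(I_2-z^2(J\operatorname{diag}(w,1))^2\big)=(1-z^2\nu w)^2-z^2\beta^2w^2.\qquad∎$$

**Lemma C.3** (Validation). *Let $\rho=1/2$ and $f(X)=\sqrt{\kappa/2}\,\langle X,\theta\rangle$. For a function $\hat f$, define $\phi_{\hat f}=\operatorname{sign}(y)\operatorname{sign}(\hat f(X))$. Then $\mathbb E_Q\phi_{\hat f}=0$. If $\mathbb E_{P_\theta}(\hat f-f)^2\le0.01$, then $\mathbb E_{P_\theta}\phi_{\hat f}>1/4$.*

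*Proof.* The first claim follows from independence. Under $P_\theta$, the Gaussians $y$ and $f$ have correlation $1/\sqrt2$. Thus $\mathbb E\phi_f=(2/\pi)\arcsin(1/\sqrt2)=1/2$.

We have $|\mathbb E[\operatorname{sign}(y)\mid X]|=|\operatorname{erf}(f)|\le2|f|/\sqrt\pi$. Wherever $f$ and $\hat f$ have different signs, $|f|\le|f-\hat f|$. Hence $\mathbb E\phi_{\hat f}\ge1/2-0.4/\sqrt\pi>1/4$. ∎

### C.2 Proof of Proposition 4.4

For (i), run the learner and average $\phi_{\hat f}$ over $640$ fresh samples. Accept if the average exceeds $1/8$. By Lemma C.3 and Chebyshev's inequality, the acceptance probability is at most $0.1$ under the null. Under the alternative it is at least $\frac23\cdot0.9=0.6$.

For (ii), we embed each sample $(X',y')$ in a larger one. Let $X$ have lower-right block $X'$. Fill its first $r-1$ diagonal entries with independent $N(0,1/\kappa)$ variables, and its other entries with independent $N(0,1)$ variables. Set
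$$y=\sqrt{\frac\kappa{2r}}\sum_{a<r}X_{aa}+\sqrt{\frac{r+1}{2r}}\;y'.$$
Then multiply $X$ on the left and right by two independent uniformly random orthogonal matrices, shared by all samples. Run the learner on $n$ such samples, and let $g$ be its output clipped to $[-3,3]$. Accept if the average of $g(X)y'$ over $10^4r^2$ fresh samples exceeds $1/(8r)$.

Under the null, a fresh $y'$ is independent of $X$, so $\mathbb E[g(X)y']=0$.

Under the alternative, the embedded samples satisfy
$$y=f(X)+N(0,1/2),\qquad f=\sum_{a=1}^rf_a,\qquad f_a(X)=\sqrt{\frac\kappa{2r}}\,\langle X,u_av_a^\top\rangle,$$
where $(u_a)$ and $(v_a)$ are independent uniformly random orthonormal frames. The covariance of $X$ is $1/\kappa$ on the span of the $u_av_a^\top$ and is $1$ on its orthogonal complement. This law belongs to $\mathcal G(r,\kappa)$.

The $f_a$ are orthogonal in $L^2$, with $\mathbb Ef_a^2=1/(2r)$. If the learner succeeds, (10) gives $\mathbb E(g-f)^2\le(0.1+e^{-9/2})^2\le1/80$. By Bessel's inequality,
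$$2r\sum_a\big(\mathbb E[(g-f)f_a]\big)^2\le\frac1{80}.$$
Hence $\mathbb E[gf_a]\ge1/(4r)$ for at least $0.9r$ indices $a$.

The pairs $(u_a,v_a)$ are exchangeable, and the law seen by the learner does not depend on their order. With probability at least $0.6$, we therefore have
$$\mathbb E[g(X)y']=\sqrt{\frac{2r}{r+1}}\;\mathbb E[gf_r]\ge\frac1{4r}.$$
Under either hypothesis, $\operatorname{Var}(g(X)y')\le9$. The average thus deviates from its mean by $1/(8r)$ or more with probability below $1/16$. The acceptance probabilities differ by at least $0.6\cdot\frac{15}{16}-\frac1{16}=\frac12$. ∎

### C.3 Proof of Theorem 4.5

By orthogonality of Hermite components,
$$\operatorname{Adv}_D^2=\sum_{j=1}^D\mathbb E_{\theta,\theta'}\,\mathbb E_{Q^n}[L_{\theta,j}L_{\theta',j}].$$
Write $(x)_j=x(x+1)\cdots(x+j-1)$ and $u=z^2$. Two binomial expansions give
$$\big((1-u\nu w)^2-u\beta^2w^2\big)^{-n/2}=\sum_{j,l\ge0}\frac{(n/2)_j\,(n+2j)_l}{j!\,l!}(\beta^2w^2)^j(\nu w)^l\,u^{j+l}.$$
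For $m\le D/2$, the coefficient of $u^m$ is at most $(n+D)^m(w^2+\nu|w|)^m/m!$ in absolute value. By Lemma C.1,
$$\big\|w^2+\nu|w|\big\|_m\le144\,\psi(2m)^2+12\,\nu\,\psi(m)\le576\,m\Big(\frac1{d^2}+\frac D{d^2r^2}+\frac\nu d\Big).$$
Using Lemma C.2 and $m!\ge(m/e)^m$, we conclude that
$$\operatorname{Adv}_D^2\le\sum_{m\ge1}(1600\,\omega)^m\le3200\,\omega.\qquad∎$$

### C.4 Proof of Theorem 4.6

Take $\kappa=d$ and $\rho=1/2$ in (1). We claim that, for a sufficiently large constant $C_1$ and every fixed query $\phi$,
$$\mathbb P_\theta\big(|\mathbb E_{P_\theta}\phi-\mathbb E_Q\phi|\ge C_1\psi(s)\big)\le e^{-s}/10.\tag{11}$$
If $s>dr/576$, then $C_1\psi(s)>2$ and the claim is immediate. Assume from now on that $s\le dr/576$.

Lemma C.2 with $n=z=1$ gives
$$\chi(w):=\mathbb E_Q[L_\theta L_{\theta'}]-1=\big((1-\nu w)^2-\beta^2w^2\big)^{-1/2}-1.$$
For $|w|\le1/2$, the expression in parentheses is at least $1-|w|/d-w^2\ge1/2$. In this range $\chi(w)\le|w|/d+w^2$. For all $|w|\le1$, the expression is at least $(1-\nu-\beta)(1-\nu)\ge1/(4d)$, so $\chi(w)\le2\sqrt d$.

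Suppose (11) fails. Then there is a set $S$ of prior probability $p_0\ge e^{-s}/20$ on which the deviation has one sign and size at least $C_1\psi(s)$. By the Cauchy–Schwarz and Hölder inequalities,
$$\begin{aligned}
C_1^2\psi(s)^2&\le\mathbb E[\chi(w)\mid\theta,\theta'\in S]\\
&\le p_0^{-1/s}\Big(\frac{\|w\|_{2s}}d+\|w\|_{4s}^2\Big)+\frac{2\sqrt d}{p_0^2}\,\mathbb P(|w|>1/2).
\end{aligned}$$
We have $p_0^{-1/s}\le20e$ and $\psi(s)\ge1/d$. By Lemma C.1, the first term is at most $C\psi(s)^2$. The second is at most
$$1600\sqrt d\,e^{2s-dr/144}\le1600\sqrt d\,e^{-d/288}\le C\psi(s)^2.$$
This is a contradiction for large $C_1$, which proves (11).

Now suppose $C_1\psi(s)\le\min\{\tau,1/4\}$. Consider the oracle that returns $\mathbb E_Q\phi$ whenever this is a valid answer, and the exact mean otherwise. Fix the random seed of the algorithm and answer every query by its mean under $Q$. This determines at most $e^s$ queries and an output $\hat f$, none of which depends on $\theta$.

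Apply (11) to these queries and to $\phi_{\hat f}$. With probability at least $0.8$ over $\theta$, all the answers are valid and $\mathbb E_{P_\theta}\phi_{\hat f}<1/4$. By Lemma C.3, the algorithm then fails. Averaging over the seed contradicts the success probability $2/3$.

Therefore $\min\{\tau,1/4\}<C_1\psi(s)$. Since $\tau\le1$, we get $\tau\le4C_1\psi(s)$, and so
$$\frac s{\tau^2}\ge c\min\Big\{d^2,\frac{d^2r^2}s\Big\}=cR_s.\qquad∎$$
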